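# (2+ε)-APPROXIMATE k-MEDIAN UNDER EDGE INSERTIONS IN ALMOST-LINEAR TOTAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a network gains edges, its distances shrink and its best clustering changes. Published algorithms for this setting maintain a constant-factor approximation of $(k,z)$-clustering in total time at least proportional to $km$, where $m$ is the final number of edges. We remove the factor $k$ and also reach the approximation ratios of LP rounding. Our randomized algorithm maintains a $(2+\epsilon)$-approximate $k$-median solution and a $(5+\epsilon)$-approximate $k$-means solution in total time $m^{1+o(1)}$. It works for every $k$, never uses more than $k$ centers, and tolerates an adaptive adversary. For $n$ points whose distances decrease, it gives the same ratios in total time $\tilde O(n^2)$. Both results follow from a reduction that serves an entire insertion sequence with almost-linear work and $O(\log^2 n)$ calls to a static rounding algorithm. The reduction also carries the recent ratio $1+2/e+\epsilon$ for $k$-median over to incremental graphs.

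## 1 INTRODUCTION

A single new edge in a citation or social network can shorten a quadratic number of shortest paths. Keeping a good clustering of such a network is therefore quite different from handling the arrival of a point in a fixed metric. Cruciani et al. (2026) gave the first constant-factor algorithm for $(k,z)$-clustering under edge insertions. Anonymous (2027) observed that local search can run as one process across all updates, since no solution ever becomes more expensive. They obtained total time $\tilde O(km^{1+o(1)}+k^3)$ on graphs and $\tilde O(kn^2)$ on point sets under distance decreases, and asked whether $\tilde O(n^2)$ is possible.

These algorithms fall behind static ones in two ways. They are slower by a factor $k$ than the fastest static constant-factor algorithms. Their quality is also that of single-swap local search, about 5 for $k$-median on point sets and a larger constant on graphs, while LP-based static algorithms achieve 2 and better. This raises the question: *can a clustering of LP-rounding quality be maintained in about the time needed to read the updates?*

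We show that it can.

### 1.1 Terminology and Problem Statement

**Incremental graphs.** An undirected graph $G=(V,E)$ on $n$ vertices receives edge insertions. Its weights are positive integers bounded by a polynomial in $n$, and its final number of edges satisfies $n\le m\le n^{O(1)}$. We write $d$ for the current distance. For a constant $z\ge1$, let $\mathrm{cost}(S)=\sum_{j\in V}d(j,S)^z$, and let $\mathrm{OPT}$ be the least cost of a set $S\subseteq V$ of at most $k<n$ centers. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. We call a vertex a *client* when referring to its term in the cost. An *adaptive adversary* sees the maintained solution before choosing each update.

**Point sets under distance decreases.** Here the input is a metric on $n$ fixed points with distances in $[1,n^{O(1)}]$. An update lowers any set of distances so that the result is again a metric.

Throughout, $\epsilon$ and $z$ are constants, and $\tilde O$ hides a power of $\log n$ that may depend on them.

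**Definition 1.1** (fractional solution)**.** *For an integer $s\ge 1$, an $s$-fractional solution is a multiset $Y$ of at least $s$ copies of vertices. Let $d_i(x,Y)$ be the distance from $x$ to its $i$-th nearest copy. Then $\mathrm{cost}(Y)=\sum_j\frac1s\sum_{i\le s}d_i(j,Y)^z$. A copy is* loose *if its vertex has fewer than $s$ copies. We identify a set with the multiset containing $s$ copies of each of its elements.*

**Definition 1.2** ($\gamma$-rounding)**.** *A $\gamma$-rounding is a static algorithm with the following guarantee for all constants $s$ and $\xi>0$. Given a graph and an $s$-fractional solution $Y$ with $F$ loose copies, it returns with high probability a set $X$ with*
$$|X|\le |Y|/s+\xi F+\kappa(s,\xi)\qquad\text{and}\qquad \mathrm{cost}(X)\le(\gamma+\xi)\,\mathrm{cost}(Y),$$
*where $\kappa(s,\xi)$ does not depend on the input.*

### 1.2 Our Contributions

Our main result improves both the time and the ratio of the earlier incremental algorithms.

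**Theorem 1.3.** *For all constants $z\ge1$ and $\epsilon>0$, there is a randomized algorithm that, given an incremental graph and any $k$, maintains with high probability a $\big(\frac{3^z+1}{2}+\epsilon\big)$-approximate $(k,z)$-clustering solution against an adaptive adversary. Its total time, including preprocessing, is $m^{1+o(1)}$.*

The ratios $2+\epsilon$ for $k$-median and $5+\epsilon$ for $k$-means equal those of the static polynomial-time algorithms of Cohen-Addad et al. (2025) and Byrka et al. (2026). The subpolynomial overhead comes only from dynamic shortest paths, and it disappears on point sets.

**Theorem 1.4.** *The guarantee of Theorem 1.3 can be maintained on a point set under distance decreases in total time $\tilde O(n^2)$, plus constant time for reading each changed distance.*

This answers the question of Anonymous (2027), with a better ratio than their $\tilde O(kn^2)$-time algorithm. Their algorithm is deterministic and tolerates a slightly relaxed triangle inequality, whereas ours is randomized and is stated for metrics.

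Both theorems come from the following reduction. Let $\gamma_0:=1+(3^z-1)/e$.

**Theorem 1.5.** *Given a $\gamma$-rounding for a constant $\gamma\ge\gamma_0$, one can maintain with high probability a $(\gamma+\epsilon)$-approximate solution on an incremental graph against an adaptive adversary, such that:*

- *the total time is $m^{1+o(1)}$ plus $O(\log^2n)$ calls to the rounding, and*
- *the maintained solution has at most $k$ centers and changes only $O(\log n)$ times.*

The rounding may exceed the budget $k$, and the reduction removes this excess. The value $\gamma_0$ is the hardness threshold for the variant with specified candidate centers (see Byrka et al., 2026). For $k$-median, the LP rounding of OpenAI (2026a) attains it.

**Corollary 1.6.** *A $(1+2/e+\epsilon)$-approximate $k$-median solution can be maintained on an incremental graph in total time $m^{1+o(1)}$ plus $O(\log^2 n)$ runs of a static polynomial-time algorithm.*

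We do not claim almost-linear time for this last ratio. By Theorem 1.5, it would follow from an almost-linear-time static rounding.

## 2 RELATED WORK

**Clustering on dynamic graphs.** Cruciani et al. (2026) maintain a constant-factor approximation in total time $\tilde O(km^{1+o(1)}+k^{1+1/\lambda}m)$ for any constant $\lambda\ge 1$. They and Anonymous (2027) maintain shortest paths from $\tilde O(k)$ representatives and then cluster the representatives. The first step costs a factor $k$ in time, and the second costs a constant factor in quality. Like them, we use the shortest-path algorithm of Liu (2025), but mostly on small subgraphs.

**Static algorithms.** Constant-factor approximations on graphs in nearly or almost linear time are due to Thorup (2005), Jiang et al. (2025), and Forster et al. (2026). The best polynomial-time ratios are obtained by first opening a few extra centers and then removing the excess (Li & Svensson, 2016; Cohen-Addad et al., 2025; Byrka et al., 2026; OpenAI, 2026a). Our rounding in Section B is a variant of that of Byrka et al. (2026). The neighborhoods, the forced opening of popular copies, and the potential are theirs. We give a full proof because we need a fast implementation on graphs.

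**Techniques that we build on.** Matching the well-separated centers of two solutions is a tool from consistent clustering (Fichtenberger et al., 2021; Bhattacharya et al., 2025). Cutting off searches at a hitting set follows Thorup & Zwick (2005). Our packing routine is a multiplicative-weights method in the style of Garg & Könemann (2007); Bhattacharya et al. (2023) study such methods under monotone updates. When few centers move, we combine color coding (Alon et al., 1995) with the leader-guessing method of Cohen-Addad et al. (2019). OpenAI (2026b) gives a static algorithm for a closely related case.

## 3 TECHNICAL OVERVIEW

### 3.1 From Single Swaps to Large Steps

We keep the monotonicity argument of Anonymous (2027) and enlarge the step. A *phase* starts with a solution $C$ of cost $U$ and ends when a solution of cost $(1-\epsilon)U$ is found. There are $O(\log n)$ phases. The difficulty is to end the phase by the time $\mathrm{OPT}$ falls to about $U/\gamma$, without knowing when this happens.

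Compare $C$ with an optimum at that unknown moment. All but some number $t$ of its centers are well separated and have a unique optimal center nearby. Most of these need only a small local correction, which we track separately. The rest of the optimum is reached by closing and opening $O(t)$ centers. Moreover, $\Omega(t)$ centers can be spared at negligible cost. This spare budget pays for every later loss in the number of centers.

### 3.2 Avoiding the Factor k

A sample of $\tilde O(t)$ clients suffices to evaluate all solutions within $O(t)$ moves of $C$, after a suitable truncation of their costs. Each sampled client explores only $\tilde O(m/t)$ edges. Balls that outgrow this limit have a small hitting set, which fits into the spare budget.

We must also decide which centers to close, and all $k$ of them are candidates. For each possible closing cost, every center explores the vertices that could replace it at that cost. If these balls have small total volume, we can afford to explore them. Otherwise they overlap heavily, so there are many groups of centers that can each be replaced by one vertex. These groups substitute for all closings of this or any higher cost, and we stop exploring.

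The result is a packing LP described by $\tilde O(m)$ entries, which are only ever inserted. We solve it incrementally and round when it reaches a target value.

### 3.3 When Few Centers Move

If $t$ is bounded by a constant, there is no spare budget. In this case polylogarithmically many guesses determine the pattern of closings and a region for each new center. What remains is a coverage problem. The same packing routine solves it with ratio $\gamma_0$ and no extra centers.

## 4 CONCLUSION

Under edge insertions, $(k,z)$-clustering reduces to a few static LP roundings and almost-linear additional work. This gives ratios $2+\epsilon$ for $k$-median and $5+\epsilon$ for $k$-means in almost-linear total time. The dependence on $\epsilon$ is very large, so the result is not a practical replacement for local search. We leave open whether the same bounds can be achieved deterministically, or under edge deletions.

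## REFERENCES

N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 1995.

Anonymous. Dynamic local search under distance updates for $(k,z)$-clustering. Submitted to ICLR, 2027.

S. Bhattacharya, P. Kiss, and T. Saranurak. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. *SODA*, 2023.

S. Bhattacharya, M. Costa, and E. Farokhnejad. Fully dynamic $k$-median with near-optimal update time and recourse. *STOC*, 2025.

J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, and J. Li. Tight FPT approximations for $k$-median and $k$-means. *ICALP*, 2019.

V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. *STOC*, 2025.

E. Cruciani, S. Forster, and A. Skarlatos. Incremental $(k,z)$-clustering on graphs. *ICALP*, 2026.

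H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. Consistent $k$-clustering for general metrics. *SODA*, 2021.

S. Forster, Y. Nazari, R. Rao K. N., and A. Skarlatos. Faster randomized and deterministic $k$-clustering on graphs. arXiv:2607.07615, 2026.

N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*, 2007.

S. H.-C. Jiang, Y. Jin, J. Lou, and P. Lu. Local search for clustering in almost-linear time. arXiv:2504.03513, 2025.

S. Li and O. Svensson. Approximating $k$-median via pseudo-approximation. *SIAM J. Comput.*, 2016.

Y. P. Liu. Incremental shortest paths in almost-linear time via a modified interior point method. arXiv:2506.19207, 2025.

OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026a.

OpenAI. Single-exponential recovery and bounded-price strictness for metric $k$-median. Preprint, github.com/openai/math, 2026b.

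M. Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. *SIAM J. Comput.*, 2005.

M. Thorup and U. Zwick. Approximate distance oracles. *J. ACM*, 2005.

# APPENDIX

## A THE INCREMENTAL REDUCTION

This section proves Theorem 1.5. We assume that $\epsilon$ is sufficiently small and $n$ is sufficiently large. We make the graph connected by adding a spanning star of sufficiently large polynomial weight. If the original optimum is finite, no constant-factor approximation uses a star edge.

In cost estimates, $O(\cdot)$ depends only on $z$ and $\gamma$, while $O_\epsilon(\cdot)$ may also depend on $\epsilon$. We write $x_+=\max(x,0)$. The mean value theorem gives, for $a,b\ge0$,
$$(a+\epsilon b)^z\le a^z+O(\epsilon)(a^z+b^z).\tag{1}$$
We fix the constants
$$\eta=\epsilon^{3z+1},\quad \sigma=\epsilon^{2z+1}\eta,\quad s=\lceil\sigma^{-3}\rceil,\quad \xi=\frac{\eta\epsilon^z}{6s^2},\quad t_0=\frac{\kappa(s,\xi)+10}{\eta}.$$

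The following lemma describes one phase. In it, $m$ is a known upper bound on the number of edges. A *time* is the start of the phase or the end of an update.

**Lemma A.1** (improvement)**.** *There is an algorithm that is given a set $C$ of $k$ centers of current cost $U$, follows the insertions, and proposes $\tilde O(1)$ sets. It uses $m^{1+o(1)}$ time and $O_\epsilon(\log n)$ calls to the rounding. Fix an insertion sequence and a time $\tau$ at which $\mathrm{OPT}\le B\le U$. With high probability, by time $\tau$ the algorithm proposes a set of at most $k$ centers whose cost, when proposed, is at most $\gamma B+O(\epsilon)U$.*

### A.1 Tools Used in the Reduction

**Bounded searches.** The *grid* consists of $0$ and the powers of $1+\epsilon/3$ between $1$ and twice the initial diameter. Let $d^+(x,v)$ be the largest grid value that is at most $(1+\epsilon)d(x,v)$. It is a nondecreasing function of $d(x,v)$, and $d\le d^+\le(1+\epsilon)d$.

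We use the following result of Liu (2025). For constant $\epsilon$, on a graph with polynomially bounded integer weights that undergoes $\mu$ edge insertions, a deterministic algorithm explicitly maintains $(1+\epsilon)$-approximate overestimates of the distances from a source, and reports their changes, in total time $\mu^{1+o(1)}\log n$.

**Lemma A.2.** *A* search *from $x$ with radius $r$ maintains a growing list of vertices $v$ with nonincreasing grid-valued estimates $d(x,v)\le\delta(x,v)\le r$. It scans the edges that have a listed endpoint, one at a time, and can be stopped at any moment.*

- *After $\mu$ scans it has listed at most $\mu+1$ vertices and used $(\mu+1)n^{o(1)}$ time.*
- *At every time until it is stopped, each $v$ with $d^+(x,v)\le r$ is listed and has $\delta(x,v)\le d^+(x,v)$.*

*Proof.* Run Liu's algorithm with accuracy $\epsilon/3$ on the scanned edges, restarting it whenever their number doubles. Round its estimates up to the grid, keep the least estimate seen for each vertex, and list a vertex once its estimate is at most $r$. Each vertex records the running searches that list it, so that inserted edges are passed to them.

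Suppose $d^+(x,v)\le r$. By induction along a shortest $x$–$v$ path, all its edges are scanned. The estimate of $v$ is then a grid value of at most $(1+\epsilon/3)^2d(x,v)$, and hence at most $d^+(x,v)$. □

With $r=\infty$ we also allow a set as the source, by contracting it.

**Incremental packing.** A packing instance has an integer $q\ge1$ and $R\le n^{O(1)}$ rows, one of which is *special*. Two kinds of objects are inserted over time.

- A *site* names a non-special row and a coefficient in $(0,1]$.
- An *offer* belongs to a site and has a nonnegative value. It names a non-special row other than that of its site, called its *item*. It may be *marked*.

A *column* is a site together with some of its offers, which have distinct items and of which at most $q$ are marked. Its value is the sum of their values. It has the site's coefficient in the site's row, coefficient 1 in each of its items, and coefficient $(\text{number of marked offers})/q$ in the special row. A nonnegative combination of columns is *feasible* if every row has load at most 1.

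**Lemma A.3.** *Given $T>0$, a deterministic algorithm follows the insertions in total time $\tilde O(R+\text{number of insertions})$ and stops no later than the first moment at which a feasible combination of value at least $T$ exists. Whenever it stops, it returns a feasible combination of value at least $(1-O(\sigma))T$, in which every column has an offer.*

*Proof.* We repeatedly add one unit of a column. Let $\ell_i$ be the current load of row $i$, and let its price be $(1+\sigma)^{\lfloor\ell_i\rfloor}$. The price of a column is the sum of its coefficients times the row prices, and it is positive. Let $\Phi=\sum_i(1+\sigma)^{\ell_i}$, and let $\bar\Phi$ be $\Phi$ rounded up to a power of $1+\sigma$. A column is *good* if
$$\text{value}/T\ \ge\ \text{price}/\bar\Phi.$$
We add good columns while there are any, and otherwise wait. We stop once the total value reaches $HT$, where $H=\lceil\sigma^{-2}\ln (2R)\rceil$.

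A feasible combination has total price at most $\bar\Phi$. So if its value is at least $T$, one of its columns is good, and the algorithm does not wait.

All coefficients lie in $[0,1]$. Adding a good column of value $v$ therefore multiplies $\Phi$ by at most $1+\sigma(1+\sigma)^2v/T$. Before the last step we have $\Phi\le R\exp(\sigma(1+\sigma)^2H)$, and the last step adds at most 1 to each load. Thus all loads stay below $(1+O(\sigma))H$. Dividing by this bound gives the output.

For each site, keep the best offer for each item. Its reduced value is its value divided by $T$, minus its contribution to the price divided by $\bar\Phi$. The best column at a site takes all unmarked offers of positive reduced value and the best marked ones of positive reduced value, up to $q$ of them. Search trees with subtree sums let us test this column in $O(\log n)$ time per change.

Each row price, and $\bar\Phi$, changes $O(H)$ times, so each site and offer is updated $O(H)$ times. Every good column has an offer, and each item is used $O(H)$ times. Hence the added columns have total size $O(HR)$. □

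### A.2 The Structure of an Improving Step

At the start of the phase, assign each client $j$ to a nearest center $c(j)\in C$, at distance $a_j$. Let $P_c$ be the cluster of $c$, and put
$$U_c=\sum_{j\in P_c}a_j^z,\qquad R_c=(U_c/|P_c|)^{1/z}.$$
These quantities stay fixed during the phase, and $d(j,c(j))\le a_j$ holds throughout.

The algorithm runs everything below for each power of two $t\le2k$. Put $M=3t/\epsilon^z$. A center $c$ is *small* if $U_c\le\epsilon^zU/t$, so at most $t/\epsilon^z$ centers are not small. A client $j\in P_c$ is a *core* client if $c$ is small and $a_j\le R_c/\epsilon^2$. Let $Q_c$ be the set of core clients of $c$. Every other client is *outer* and has the cap $L_j=a_j/\epsilon$.

**The surrogate cost.** We truncate the cost of an outer client at its cap and charge the remainder to its center. Define the nondecreasing function $h_c$ by $h_c(0)=0$ and
$$h_c(r)=\sum_{j\in P_c\setminus Q_c}(r^z-L_j^z)_+ +\sum_{j\in Q_c}(r+a_j)^z\qquad(r>0).$$
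We tabulate all $h_c$ on the grid in $\tilde O(n)$ time. For an $s$-fractional solution $Y$, let $\phi(Y)=\lambda(Y)+h(Y)$, where
$$\lambda(Y)=\sum_{j\text{ outer}}\frac1s\sum_{i\le s}\min\{d_i(j,Y),L_j\}^z,\qquad h(Y)=\sum_{c\in C}\frac1s\sum_{i\le s}h_c(d_i(c,Y)).$$
For fixed $Y$, the value $\phi(Y)$ never increases over time. We write $\phi^+,\lambda^+,h^+$ for the same expressions with $d^+$ in place of $d$.

**Observation A.4.** *If $j$ is outer and $x,r\ge0$ satisfy $|x-r|\le a_j$, then $\min\{x,L_j\}^z+(r^z-L_j^z)_+=(1\pm O(\epsilon))x^z$.*

*Proof.* Replacing $r$ by $x$ turns the left side into $x^z$. If $\max\{x,r\}\le L_j$, the replacement changes nothing. Otherwise $|x-r|\le\epsilon\max\{x,r\}$. □

The observation applies to $x=d_i(j,Y)$ and $r=d_i(c(j),Y)$ for each $i$. So the terms of an outer client in $\phi(Y)$ add up to its true cost, within a factor $1\pm O(\epsilon)$.

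**Lemma A.5.** *In the metric at time $\tau$, there exist a power of two $t\le 2k$, a set $S\subseteq V$, a set $I$ containing all but at most $t$ of the small centers and no others, and vertices $v_c^*$ for $c\in I$, such that:*

1. *$d(c,C\setminus\{c\})>R_c/\epsilon^3$ and $d(c,v_c^*)\le R_c/\epsilon$ for all $c\in I$;*
2. *$|C\setminus S|\le M$, with $|S|=k$ if $t\le t_0$ and $|S|\le k-10\eta t$ if $t>t_0$;*
3. *$\phi^+(S)+Z^*\le B+O(\epsilon)U$, where $Z^*=\sum_{c\in I}\sum_{j\in Q_c}d(j,v_c^*)^z$.*

*Proof.* Let $O$ be an optimum with exactly $k$ centers. Let $\pi(c)$ be a point of $O$ nearest to $c$, and put $\rho_c=\max\{R_c,d(c,O)\}$. Since $d(c,O)\le a_j+d(j,O)$ for $j\in P_c$,
$$\sum_c|P_c|\rho_c^z=O(U).\tag{2}$$
Call $c$ *isolated* if $d(c,C\setminus\{c\})>2\rho_c/\epsilon^3$. Call it *matched* if, in addition, $\pi(c)$ is the only point of $O$ within distance $\rho_c/\epsilon^3$ of $c$. A vertex within this distance of an isolated $c$ has $c$ as its unique nearest center in $C$. In particular, $\pi$ is injective on the matched centers.

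Let $u$ be the number of unmatched centers, let $t$ be the least power of two with $t\ge\max\{u,1\}$, and let $I$ be the set of small matched centers. Obtain $S$ from $O$ by replacing $\pi(c)$ with $c$ for every $c\in I$. Then $|S|=k$ and $|C\setminus S|\le t+t/\epsilon^z$.

Call $c\in I$ *displaced* if $d(c,\pi(c))>R_c/\epsilon$. Put $v_c^*=c$ if $c$ is displaced and $v_c^*=\pi(c)$ otherwise. This gives item 1.

**Distances to $S$.** Let $c\in I$, $c'\in C\setminus\{c\}$ and $x\in V$. Isolation gives
$$d(c,\pi(c))\le\tfrac{\epsilon^3}{2}\big(d(c,\pi(c))+d(\pi(c),x)+d(x,c')\big),$$
and hence
$$d(c,\pi(c))\le\epsilon\big(d(x,\pi(c))+d(x,c')\big).\tag{3}$$
Taking $x=c'$ shows that $d(c',S)\le(1+\epsilon)\rho_{c'}$ for every $c'\in C$.

Next, let $j$ be a client such that either $c(j)\notin I$, or $j$ is outer and $c(j)$ is not displaced. We claim that
$$d(j,S)\le d(j,O)+\epsilon\big(d(j,O)+a_j\big).\tag{4}$$
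This is clear unless the optimal center of $j$ is $\pi(c)$ for some $c\in I$. If $c\ne c(j)$, apply (3) with $x=j$ and $c'=c(j)$. If $c=c(j)$, then $d(c,\pi(c))\le R_c/\epsilon<\epsilon a_j$.

**The cost.** We bound $\phi(S)+Z^*$ by dividing the clients into four classes.

- A client of a displaced center contributes at most $a_j^z$. By (2), these contributions sum to at most $\sum_c|P_c|(\epsilon\rho_c)^z=O(\epsilon)U$.
- Any other outer client contributes at most $d(j,O)^z+O(\epsilon)(d(j,O)^z+a_j^z)$, by Observation A.4, (4) and (1).
- A core client of a non-displaced $c\in I$ is within $(1+\epsilon^{-2})\rho_c$ of $\pi(c)$, and farther than $(\epsilon^{-3}-\epsilon^{-2})\rho_c$ from the rest of $O$. It contributes $d(j,v_c^*)^z=d(j,O)^z$.
- A core client of $c\notin I$ contributes at most $(d(j,S)+2a_j)^z$. By (4) and (1), this is at most $d(j,O)^z+O(\epsilon)(d(j,O)^z+(a_j/\epsilon)^z)$. These clients lie in at most $t$ small clusters, so their values $(a_j/\epsilon)^z$ sum to at most $U$.

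Thus $\phi(S)+Z^*\le B+O(\epsilon)U$. Passing from $\phi$ to $\phi^+$ adds $O(\epsilon)\big(\phi(S)+\sum_c|P_c|d(c,S)^z\big)=O(\epsilon)U$. This completes the proof when $t\le t_0$.

**Sparing centers.** Let $t>t_0$, so that $u>t/2$. Write $u=u_1+u_2$, where $u_1$ counts the non-isolated centers. We consider two subsets of $C$.

For the first, let each non-isolated center point to a nearest other center. This graph has out-degree at most one and is therefore 3-colorable. Delete from $C$ an independent set of at least $u_1/3$ non-isolated centers. For the second, take a nearest center in $C$ for each point of $O$. Each isolated unmatched center is taken at least twice, so this subset has at most $k-u_2$ elements.

The first subset is within $2\rho_c/\epsilon^3$ of every $c\in C$, and the second is within $2\rho_c$. The smaller one, $C^-$, has at most $k-u/4\le k-t/8$ elements.

Let $S^-$ consist of a nearest point of $S$ for each point of $C^-$. Then $|S\setminus S^-|\ge t/8$ and
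$$d(c,S^-)\le2d(c,C^-)+d(c,S)=O(\rho_c/\epsilon^3).$$
By (2) and $\lambda^+\le U/\epsilon^z$, we get $\phi^+(S^-)=O(U/\epsilon^{3z})$.

Delete from $S$ a uniformly random set of $\lceil10\eta t\rceil\le11\eta t$ points of $S\setminus S^-$. Each term of $\phi^+$ changes with probability at most $88\eta$, and then rises to at most its value for $S^-$. The expected increase is $O(\eta U/\epsilon^{3z})=O(\epsilon)U$. Some outcome therefore satisfies items 2 and 3. □

From now on, correctness statements refer to this $t$ and $S$, which depend only on the fixed insertion sequence. Note that $\phi^+(S)+Z^*\le2U$. The time bounds hold for every $t$ and every other guess.

**Sampling the outer clients.** Draw $N=\Theta_\epsilon(t\log n)$ clients independently, choosing $j$ with probability $a_j^z/U$. The outer draws are the *samples*, with repetitions treated as distinct. Give sample $j$ the weight $\omega_j=U/(Na_j^z)$, and let $\hat\lambda$ and $\hat\lambda^+$ be the resulting unbiased estimates of $\lambda$ and $\lambda^+$. Put
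$$\Lambda=\sum_{j\text{ sample}}\omega_jL_j^z\le U/\epsilon^z.$$
Call $Y$ *near* if it arises from $s$ copies of $C$ by inserting or deleting at most $2sM$ copies. There are $n^{O_\epsilon(t)}$ near solutions and at most $m+1$ times. Each draw contributes between $0$ and $U/(N\epsilon^z)$. By Hoeffding's inequality, with high probability
$$|\hat\lambda(Y)-\lambda(Y)|\le\epsilon U\ \text{ for all near $Y$ at all times},\qquad \hat\lambda^+(S)\le\lambda^+(S)+\epsilon U\ \text{ at time }\tau.\tag{5}$$

### A.3 Tracking the Cores

The surrogate omits the cost of core clients whose center stays open. We track this cost separately.

**Lemma A.6.** *In total time $m^{1+o(1)}$ one can maintain a nonincreasing number $Z\in[0,U]$ such that, with high probability:*

- *$Z\le Z^*+O(\epsilon)U$ at time $\tau$;*
- *at any time up to $\tau$, any $Y$ with $\phi(Y)=O(U)$ can be* recentered *in $\tilde O(m)$ time into a $Y'$ with $\mathrm{cost}(Y')\le\phi(Y)+Z+O(\epsilon)U$.*

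*Recentering moves all copies of a vertex together. It preserves $|Y|$ and does not increase the number of loose copies.*

*Proof.* For each small $c$, initialize $v_c=c$ and $Z_c=\sum_{j\in Q_c}a_j^z$. Let $Z=\sum_cZ_c$.

If $R_c>0$, draw $N_0=\Theta_\epsilon(\log n)$ uniform clients from $Q_c$. Start a search of radius $2R_c/\epsilon^2$ from each of them, and a search of radius $2R_c/\epsilon$ from $c$. A vertex $v$ listed by all these searches has the estimate $\frac{|Q_c|}{N_0}\sum_j\delta(j,v)^z$, summed over the draws. Whenever such an estimate is below $Z_c$, it becomes the new $Z_c$ and we set $v_c=v$.

Group the small centers by $\lfloor\log_2R_c\rfloor$. Within a group, a vertex is owned by the first center that lists it in one of its searches. If a search of $c$ is about to list a vertex owned by another center of its group, all searches of $c$ stop permanently. Each vertex is listed $O(N_0\log n)$ times, which gives the time bound.

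Every vertex reached by a search of $c$ is within $3R_c/\epsilon^2$ of $c$. So if $c$ stops, another center lies within $9R_c/\epsilon^2\le R_c/\epsilon^3$ of it. Hence no center of $I$ stops by time $\tau$.

If $d(c,v)\le2R_c/\epsilon$, then $d(j,v)\le3R_c/\epsilon^2$ for all $j\in Q_c$. By Hoeffding's inequality, for all such $c$ and $v$ and at all times, the estimate computed with exact distances is within $\epsilon U_c$ of $\sum_{j\in Q_c}d(j,v)^z$. Consequently
$$\sum_{j\in Q_c}d(j,v_c)^z\le Z_c+\epsilon U_c\tag{6}$$
always holds. At time $\tau$, for $c\in I$, the vertex $v_c^*$ is listed by all searches of $c$. The small centers outside $I$ have $\sum U_c\le\epsilon U$. These facts give the first claim.

To recenter $Y$, compute all distances $d(c,C\setminus\{c\})$ by Dijkstra's algorithm with two labels per vertex. For every small $c$ with $d(c,C\setminus\{c\})>R_c/\epsilon^3$, move the copies at $c$ to $v_c$. All centers of $I$ pass this test.

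Assign each outer client to its $s$ nearest copies in $Y$, and each core client to the $s$ copies nearest to its center. Keep this assignment after the move.

First consider the pairs formed by a core client and a copy at its own center. By (6) and the bound on small centers outside $I$, they cost at most $Z+O(\epsilon)U$ after the move.

Before the move, all other pairs cost at most $(1+O(\epsilon))\phi(Y)$, by Observation A.4 and the definition of $h_c$. Take such a pair with client $j$ and a copy that moves away from $c$. The copy moves by at most $2R_c/\epsilon$. If $c(j)=c$, then $j$ is outer and this is at most $2\epsilon a_j$. Otherwise it is at most $2\epsilon^2d(c,c(j))\le2\epsilon^2(d(j,c)+a_j)$. By (1), the total increase is $O(\epsilon)U$. □

### A.4 When Many Centers Move

**Lemma A.7.** *For $t>t_0$, an algorithm with total time $m^{1+o(1)}$ reports $O_\epsilon(1)$ near solutions. With high probability, by time $\tau$ it reports a $Y$ with $|Y|/s\le k-3\eta t$ and $\phi(Y)\le\phi^+(S)+O(\epsilon)U$.*

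Here and in Lemma A.9, $\phi(Y)$ is evaluated when $Y$ is reported, and $\phi^+(S)$ is evaluated at time $\tau$.

**The searches.** Put $\mu=\lceil12m\ln n/(\eta t)\rceil$ and $D=\lceil M/(\eta t)\rceil$. Each search below stops after $\mu$ scans, and is then called *exhausted*.

- For each sample and each grid value $r$, run a search of radius $r$ from the sample.
- A *level* is a positive multiple $\theta$ of $\epsilon U/M$ with $\theta\le3U/(\eta t)$. For each level $\theta$ and each $c\in C$, run a search from $c$ whose radius is the largest grid value $r$ with $h_c(r)\le\theta$.
- When the searches of a level have made at least $2Dm+(N+3M)\mu$ scans in total, stop all of them and call the level *saturated*.

There are $O_\epsilon(1)$ levels, $D=O_\epsilon(1)$, and $(N+M)\mu=\tilde O(m)$. So there are $\tilde O(n)$ searches and $\tilde O(m)$ scans in total.

**The packing instances.** We guess positive multiples $p,q$ of $\lfloor\eta t\rfloor$ with $p+4\eta t\le q\le M$. They bound the numbers of openings and closings. The rows are the samples, the centers of $C$, an *opening row*, and the special row with parameter $q$.

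Each vertex has a *new site*, with coefficient $1/p$ in the opening row. Each $c\in C$ also has an *old site*, with coefficient 1 in row $c$. Put $\Gamma=10U/(\epsilon^z\eta t)$, which exceeds every level. When a search lists $v$, we insert an offer at the sites of $v$, as follows.

- A search of radius $r$ from sample $j$ gives an offer with item $j$ and value $\omega_j(L_j^z-r^z)_+$, called its *gain*.
- A search of level $\theta$ from $c$ gives a marked offer with item $c$ and value $\Gamma-\theta$. We call it a *closing* of $c$ with *charge* $\theta$. It is omitted at the old site of $c$ itself.

Offers remain after their search stops. Row $c$ expresses that a center cannot both be closed and serve as an old site.

**Claim A.8.** *For some guess $(p,q)$, at time $\tau$ there is a feasible set of columns with exactly $q$ closings whose total gain minus total charge is at least $\Lambda-\phi^+(S)-2\epsilon U$.*

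*Proof.* Assign each sample, and each center of $C\setminus S$, to a nearest point of $S$. Use old sites for $S\cap C$ and new sites for $S\setminus C$, and ignore sites to which nothing is assigned. Closings exceed openings by at least $k-|S|\ge10\eta t$. We turn this plan into actual offers in three steps.

*Step 1: levels.* Cancel the closings with $h_c(d^+(c,S))>2U/(\eta t)$. There are at most $\eta t$ of them. Give each remaining closing the least level $\theta\ge h_c(d^+(c,S))$. The total charge is at most $h^+(S)+\epsilon U$. If some level is saturated, let $\theta_0$ be the least one, and set aside all closings of level at least $\theta_0$. Let $q_0\le M$ be the number set aside.

*Step 2: exhausted searches.* Associate each sample $j$ with its search of radius $d^+(j,S)$, and each remaining closing with its search at its level. By Lemma A.2, each of these searches either lists the intended destination or is exhausted.

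Draw $\lfloor\eta t/2\rfloor\ge \eta t/3$ uniform edges of the current graph. They all miss the $\mu$ edges of a given exhausted search with probability at most $n^{-4}$. Hence some set of at most $\eta t$ vertices meets the list of every exhausted search. Redirect the affected assignments to new sites in this set. Their gains and charges do not change.

*Step 3: the saturated level.* At most $N+2M$ centers are now closed or used as old sites. Discard their searches of level $\theta_0$. As long as at most $N+3M$ searches of this level have been discarded, the others account for at least $2Dm$ scans. Then some edge was scanned by $2D$ of them, so some vertex is listed by $D$ of them.

Open a new site at this vertex, close these $D$ centers there, and discard their searches. Repeat until exactly $q_0$ centers have been closed, using fewer than $D$ in the last repetition if necessary. These closings replace those set aside, at no larger charge. They use $\lceil q_0/D\rceil\le2\eta t$ openings.

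The resulting columns use every sample row and center row at most once. They have at most $M$ closings, and closings exceed openings by at least $6\eta t$. Let $q$ be the number of closings rounded down to a multiple of $\lfloor\eta t\rfloor$, and cancel the surplus. Let $p$ be the least multiple that exceeds the number of openings. Then $p+4\eta t\le q$. The total gain is $\Lambda-\hat\lambda^+(S)$, so (5) proves the claim. □

*Proof of Lemma A.7.* For every guess $(p,q)$ and every multiple $\Pi$ of $\epsilon U$ in $[-3U,U/\epsilon^z]$, run Lemma A.3 with target $T=\Pi+\Gamma q$. There are $O_\epsilon(1)$ runs. In each of them $T>0$ and $\sigma T=O(\epsilon)U$. By Claim A.8, some run with
$$\Pi\ge\Lambda-\phi^+(S)-3\epsilon U\tag{7}$$
stops by time $\tau$.

**Discretization.** Suppose a run returns the combination $x$. Each column $K$ in it has an item, so $x_K\le1$. For each $K$, make $s$ independent trials, each selecting a copy of $K$ with probability $(1-\sigma)x_K$.

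Call a row *overloaded* if its load exceeds $s$. Delete the offers whose item is overloaded and the columns whose site row is overloaded. If the special row is overloaded, delete everything.

Condition on the success of one trial. In any row, the other trials give a load with mean at most $(1-\sigma)s$ and variance at most $s$. By Chebyshev's inequality, the row is overloaded with probability at most $s/(\sigma s-1)^2=O(\sigma)$. So each selected offer survives with probability $1-O(\sigma)$, and the expected surviving value is at least $s(T-O(\epsilon)U)$.

The surviving value never exceeds $s(\Lambda+\Gamma q)=O_\epsilon(U)$. Hence the best of $O_\epsilon(\log n)$ repetitions has value at least $s(T-O(\epsilon)U)$ with high probability. Let $g$, $f$ and $q'\le q$ be its total gain, total charge and number of closings, each divided by $s$. Then
$$g-f+\Gamma q'\ge\Pi+\Gamma q-O(\epsilon)U.$$
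Since $q'\le q$, $g\le U/\epsilon^z$ and $\Pi\ge-3U$, it follows that
$$g-f\ge\Pi-O(\epsilon)U\qquad\text{and}\qquad q'\ge q-\eta t.\tag{8}$$

**The reported solution.** Start from $s$ copies of $C$. Delete one copy of $c$ for each closing of $c$, and add one copy of $v$ for each column at the new site of $v$. Report the result $Y$. It is near, and $|Y|/s\le k-q'+p\le k-3\eta t$.

Row $c$ has load at most $s$, so every surviving column can be given its own copy at the vertex of its site. A sample has offers in at most $s$ columns. Their copies are distinct and lie within the radii of the offers. Hence $\hat\lambda(Y)\le\Lambda-g$.

A center $c$ with $i$ closings keeps $s-i$ of its original copies. Its closings point to $i$ further distinct copies, so $|Y|\ge s$. A closing of charge $\theta$ at $v$ satisfies $h_c(d(c,v))\le\theta$. Hence $h(Y)\le f$.

By (5), (7) and (8), we get $\phi(Y)\le\Lambda-g+f+\epsilon U\le\phi^+(S)+O(\epsilon)U$. □

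### A.5 When Few Centers Move

**Lemma A.9.** *For $t\le t_0$, an algorithm with total time $m^{1+o(1)}$ reports $\tilde O(1)$ sets of at most $k$ vertices. With high probability, by time $\tau$ it reports a set $Y$ with $\phi(Y)\le\gamma_0\phi^+(S)+O(\epsilon)U$.*

*Proof.* Write $C\setminus S=\{c_1,\dots,c_\ell\}$ and $S\setminus C=\{o_1,\dots,o_\ell\}$. We guess $\ell$, which satisfies $0\le\ell\le M=O_\epsilon(1)$. Fix a nearest point of $S$ at time $\tau$ for each sample and each $c_i$, and call it their *destination*.

**Coloring.** Color the centers of $C$ independently. Each of the colors $1,\dots,\ell$ has a sufficiently small constant probability $\nu$, and color 0 has the remaining probability. Let $C_0$ be the set of centers of color 0. The coloring is *good* if:

- each $c_i$ has color $i$;
- no $c_i$ has a destination of nonzero color;
- the samples whose destination has nonzero color satisfy $\sum\omega_jL_j^z\le\epsilon U$.

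The first event has probability $\nu^\ell$ and is independent of the other two. These fail with probability at most $\ell^2\nu$ and $\ell\nu/\epsilon^{z+1}$, respectively. So one of $O_\epsilon(\log n)$ colorings is good with high probability. For a good coloring, (5) gives
$$\lambda_0:=\hat\lambda^+(C_0\cup\{o_1,\dots,o_\ell\})\le\lambda^+(S)+2\epsilon U.$$

**Guesses.** We guess the following quantities, all referring to time $\tau$.

- For each $i$, the index $g(i)$ of the destination $o_{g(i)}$ of $c_i$, with $g(i)=0$ if the destination lies in $C_0$.
- For each $i$, the radius $r_i=d^+(c_i,S)$, and the value $\theta_i$ obtained by rounding $h_{c_i}(r_i)$ up to a multiple of $\epsilon U/\ell$.
- For each $g\ge1$, a sample $j_g$ nearest to $o_g$, and the radius $r'_g=d^+(j_g,o_g)$. If there are no samples, we omit this guess and the condition that uses it.

There are $\tilde O(1)$ possibilities. Let $C_i$ be the set of centers $c$ of color $i$ with $h_c(r_i)\le\theta_i$. Run searches of infinite radius from $C_0,\dots,C_\ell$ and from each of the $O_\epsilon(\log n)$ samples.

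A vertex $v$ is *admissible* for $g\ge1$ if $\delta(j_g,v)\le r'_g$ and $\delta(C_i,v)\le r_i$ for all $i$ with $g(i)=g$. An admissible vertex stays admissible. We wait until every $g$ has an admissible vertex and $\min_{v\in C_0}\delta(C_i,v)\le r_i$ for every $i$ with $g(i)=0$. For the correct guess, the wait ends by time $\tau$, at which point $o_g$ is admissible for $g$.

Any admissible choice $v_1,\dots,v_\ell$ now gives a set $Y$. For each $i$, use Dijkstra's algorithm to find a center of $C_i$ within $r_i$ of $v_{g(i)}$, or of $C_0$ if $g(i)=0$. Delete these $\ell$ distinct centers from $C$, and then add $v_1,\dots,v_\ell$. The set $Y$ is near, contains $C_0$, and has at most $k$ elements. Moreover, $h(Y)\le\sum_i\theta_i\le h^+(S)+\epsilon U$.

**Choosing the vertices.** For each sample put
$$b_j=\min\Big\{L_j,\ \delta(C_0,j),\ \min_{g}\big(\delta(j_g,j)+r'_g\big)\Big\},\qquad \beta=\sum_j\omega_jb_j^z.$$
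Every such $Y$ satisfies $\min\{d(j,Y),L_j\}\le b_j$. At time $\tau$, the choice of $j_g$ gives $\delta(j_g,j)+r'_g\le3(1+\epsilon)d(j,o_g)$. Hence $\beta\le3^z(1+\epsilon)^z\lambda_0$ at that time.

Form a packing instance with a row for each sample and for each $g\ge 1$, and with no marked offers. Each admissible pair $(g,v)$ is a site with coefficient 1 in row $g$. For each sample $j$, it has an offer with item $j$ and value $\omega_j(b_j^z-\delta(j,v)^z)_+$. We insert a new offer whenever $\delta(j,v)$ decreases.

Run Lemma A.3 for each multiple $T$ of $\epsilon U$ in $[0,U/\epsilon^z]$, where the run with $T=0$ immediately returns $x=0$. Restart all runs when some $b_j$ changes. This happens $\tilde O(1)$ times.

When a run returns $x$, each $g$ independently chooses one of its columns $K$ with probability $x_K$ and takes its vertex as $v_g$. With the remaining probability it takes any admissible vertex. The resulting $\hat\lambda(Y)$ is at most $\beta$ minus the sum, over the samples, of their best chosen offer.

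Fix a sample and a threshold. Let $w\le1$ be the total weight in $x$ of its offers above the threshold. One of them is chosen with probability at least $1-e^{-w}\ge(1-1/e)w$. Integrating over thresholds and summing over samples gives
$$\mathbb E\,\hat\lambda(Y)\le\beta-(1-1/e)(1-O(\sigma))T.$$
Since $0\le\hat\lambda\le U/\epsilon^z$, the best of $O_\epsilon(\log n)$ repetitions exceeds this bound by at most $\epsilon U$ with high probability. We report it.

Consider the last restart up to time $\tau$. At time $\tau$, the sites $(g,o_g)$ support a feasible combination of value at least $(\beta-\lambda_0)_+$. So some run with $T\ge\beta-\lambda_0-\epsilon U$ has stopped by then. Its set satisfies
$$\hat\lambda(Y)\le\beta/e+(1-1/e)\lambda_0+O(\epsilon)U\le\gamma_0\lambda_0+O(\epsilon)U.$$
Together with (5) and the bound on $h(Y)$, this proves the lemma. □

### A.6 Proof Completion of Theorem 1.5

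*Proof of Lemma A.1.* For each $t$, run Lemma A.6 together with Lemma A.7 or Lemma A.9, and store the reported solutions. We *try* a stored $Y$ when it is reported, and again whenever $\lceil Z/(\epsilon U)\rceil$ changes. To try $Y$, we recenter it. If $t\le t_0$, we propose the resulting set. If $t>t_0$, we apply the rounding with parameters $s,\xi$ and propose its output. Each $Y$ is tried $O(1/\epsilon)$ times, so the bounds on time, proposals and calls follow.

Now take the $t$ of Lemma A.5 and the $Y$ promised by Lemma A.7 or A.9. At its last try up to time $\tau$, the value $Z$ is within $\epsilon U$ of its value at time $\tau$. Thus $Z\le Z^*+O(\epsilon)U$.

If $t\le t_0$, the proposal has at most $k$ centers and costs at most
$$\gamma_0\phi^+(S)+Z^*+O(\epsilon)U\le\gamma B+O(\epsilon)U.$$

If $t>t_0$, the recentered solution costs at most $B+O(\epsilon)U$, so the proposal costs at most $\gamma B+O(\epsilon)U$. Since $Y$ is near, it has $F\le2s^2M$ loose copies. Hence $\xi F\le\eta t$, and also $\kappa(s,\xi)\le\eta t$. The proposal has at most $k-3\eta t+2\eta t\le k$ centers. □

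*Proof of Theorem 1.5.* Start with any $k$ centers. In each phase, output $C$ and run Lemma A.1 with fresh randomness. Evaluate each proposal by Dijkstra's algorithm. If it has at most $k$ centers and cost at most $(1-\epsilon)U$, pad it to $k$ centers and immediately start a new phase from it. Also restart the phase, keeping $C$, whenever the number of edges doubles. Thus $m$ need not be known in advance.

All costs lie in $[1,n^{O(1)}]$, and insertions never raise them. So there are $O_\epsilon(\log n)$ phases, which gives the bounds on time, calls and changes.

For correctness, put $B=(1-K\epsilon)U/\gamma$. Here $K=O(1)$ is chosen so that the cost bound of Lemma A.1 is at most $(1-\epsilon)U$.

Condition on the earlier phases and on the adversary's random bits. The output is constant within a phase. The actual updates of the phase are therefore a prefix of a fixed sequence, namely the one the adversary would produce if the output never changed. Let $\tau$ be the first time in this sequence at which $\mathrm{OPT}\le B$, if there is one. By Lemma A.1, the phase ends by time $\tau$ with high probability.

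So whenever $C$ is output, $\mathrm{OPT}>B$ and $\mathrm{cost}(C)\le U\le\frac{\gamma}{1-K\epsilon}\mathrm{OPT}$. A union bound over the phases and a rescaling of $\epsilon$ complete the proof. □

## B FAST ROUNDING AND APPLICATIONS

### B.1 Rounding in Nearly Linear Time

The following lemma adapts the iterative rounding of Byrka et al. (2026). The allowance of $\xi F$ extra centers permits a simple implementation with constantly many rounds.

**Lemma B.1.** *For $\gamma=(3^z+1)/2$ there is a $\gamma$-rounding with running time $\tilde O(m)$.*

*Proof.* Let $p>0$ be sufficiently small in terms of $s$, $\xi$ and $z$. Put $R=\lceil p^{-1}\ln(1/p)\rceil$ and $\Delta=\lceil Rs/p\rceil$. Open every vertex with at least $s$ copies, and declare the $F$ loose copies *alive*. Perform $R$ rounds of the following steps.

1. Place $s$ dummy copies at every open vertex. For each alive copy $i$, let $\mathcal N(i)$ be the $s$ alive or dummy copies nearest to $i$, including $i$ itself.
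2. Call an alive copy *popular* if it lies in more than $\Delta$ of these sets. Open the vertices of all popular copies.
3. Each alive copy *rings* independently with probability $p$. If it rings, open its vertex.
4. Consider each pair $(i,a)$ with $a\in\mathcal N(i)$. If $a=i$, or if $a$ is alive and not popular, the pair *fires* exactly when $a$ rings. Every other pair fires according to its own independent coin of bias $p$. Copy $i$ dies if one of its pairs fires.

At the end, open the vertices of the surviving copies and return the set $X$ of open vertices. Each round needs one run of Dijkstra's algorithm with $s$ labels per vertex. Note that if $(i,a)$ fires, the vertex of $a$ is open at the end of the round.

**Number of centers.** In each round, an alive copy rings with probability $p$ and dies with probability $p'=1-(1-p)^s\ge sp(1-sp)$. Its death depends on $s$ coins, and each coin affects at most $\Delta$ copies. So the numbers of rings and deaths in a round have conditional variance at most $Fs\Delta$.

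Let $n_r$ be the number of alive copies at the start of round $r$. By Chebyshev's inequality for martingales, with probability $1-2p$ the total numbers of rings and deaths are within $\mathcal E=\sqrt{RFs\Delta/p}$ of $p\sum_rn_r$ and $p'\sum_rn_r$, respectively. There are at most $F$ deaths, so the number of rings is at most
$$(p/p')F+2\mathcal E\le F/s+2pF+2\mathcal E.$$
Here $2\mathcal E\le pF+Rs\Delta/p^2$. Step 2 opens at most $RFs/\Delta\le pF$ vertices overall. The expected number of survivors is at most $pF$, so it exceeds $\sqrt pF$ with probability at most $\sqrt p$. Therefore, with probability $1-O(\sqrt p)$,
$$|X|\le|Y|/s+O(\sqrt p)F+Rs\Delta/p^2.\tag{9}$$

**Connection cost.** Fix a client $j$. Let its $s$ nearest copies in $Y$ be at distances $d_1\le\dots\le d_s$, and put $y_j=\frac1s\sum_id_i^z$.

We always have $d(j,X)\le3d_s$. This is clear if one of these copies is not loose, or if all of them survive. Otherwise, consider the first round in which one of them, say $i$, dies. All $s$ are alive at its start, so $\mathcal N(i)$ lies within $2d_s$ of $i$, and one of its vertices is open after the round.

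Let $b$ be the minimum of $3d_s$ and the current distance from $j$ to an open vertex. Give each of the $s$ copies the term $\min\{\gamma d_i^z,b^z\}$ if it is alive, and $b^z$ otherwise. Let $\Psi$ be the average of these terms. Initially $\Psi\le\gamma y_j$. At all times $\Psi\le b^z\le3^zsy_j$. After the last round, $d(j,X)^z\le\Psi$.

Consider one round. Let $A$ be the set of alive copies among the $s$ with $\gamma d_i^z<b^z$. Put $\alpha=|A|$ and $W=\sum_{i\in A}d_i^z$, so that
$$s\Psi=\gamma W+(s-\alpha)b^z.$$
At most $s^2$ coins govern the pairs $(i,a)$ with $i\in A$. If none of them succeeds, $\Psi$ does not increase. Two or more succeed with probability at most $s^4p^2$. Each coin has the same probability of being the only success. It thus suffices to show that upper bounds on the changes of $\Psi$ in these single-success events have a nonpositive sum.

If the coin is the ring of $i\in A$, the new potential is at most $d_i^z$. These coins contribute at most $W-\alpha\Psi$.

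Any other coin fires at most one pair $(i,a)$ for each $i\in A$. The term of $i$ then rises by at most $\min\{b,d(j,a)\}^z-\gamma d_i^z$.

For fixed $i\in A$, we match each $i'\in A$ to a distinct $a\in\mathcal N(i)$ with $d(j,a)\le2d_i+d_{i'}$. If $i'\in\mathcal N(i)$, take $a=i'$. For the other $i'$, any unused $a$ works, because all of $\mathcal N(i)$ lies within $d(i,i')\le d_i+d_{i'}$ of $i$.

By convexity, the rise for the pair matched to $i'$ is at most $3^{z-1}(2d_i^z+d_{i'}^z)-\gamma d_i^z$. For each of the other $s-\alpha$ pairs it is at most $b^z-\gamma d_i^z$. The first bound is nonnegative because $\gamma\le2\cdot3^{z-1}$, and the second because $i\in A$. We may therefore sum them over all pairs. The total is at most
$$W-\alpha\Psi+\frac{\alpha(3^z-\gamma)W+(s-\alpha)(\alpha b^z-\gamma W)}{s}=W\Big(1-\gamma+\frac\alpha s(3^z-\gamma)\Big)\le0,$$
where the last step uses $3^z-\gamma=\gamma-1$.

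Each round thus raises $\mathbb E\Psi$ by at most $3^zs^5p^2y_j$. Summing over rounds and clients gives
$$\mathbb E\,\mathrm{cost}(X)\le(\gamma+3^zs^5p^2R)\,\mathrm{cost}(Y)\le(\gamma+\xi/2)\,\mathrm{cost}(Y).$$
By Markov's inequality, $\mathrm{cost}(X)\le(\gamma+\xi)\mathrm{cost}(Y)$ with probability at least $\xi/(2\gamma+2\xi)$. For small $p$, this event and (9) hold together with constant probability, and the term $O(\sqrt p)F$ is at most $\xi F$. We repeat $O(\log n)$ times and return the cheapest set that satisfies (9). □

### B.2 Putting Everything Together

*Proof of Theorem 1.3.* We have $(3^z+1)/2=1+(3^z-1)/2\ge\gamma_0$. Apply Theorem 1.5 with the rounding of Lemma B.1. □

*Proof of Theorem 1.4.* Form the complete graph whose weights are the distances rounded up to powers of $1+\epsilon/3$. Whenever a rounded distance decreases, insert a parallel edge. Then $m=\tilde O(n^2)$. We treat all insertions caused by one metric update as a single update.

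After each update, the triangle inequality implies that graph distances are at least the metric distances. The lightest direct edge between two points is within a factor $1+\epsilon/3$ of their metric distance, and hence also of their graph distance.

In Lemma A.2 we can therefore replace Liu's estimate by the weight of the lightest scanned edge from the source. This takes $\tilde O(1)$ time per scan and does not require integer weights. All other parts of the algorithm take $\tilde O(m)$ time. Rounding the distances costs a factor $(1+\epsilon/3)^z$, which is absorbed by rescaling $\epsilon$. □

*Proof of Corollary 1.6.* We use the following guarantee from OpenAI (2026a), stated in their Section 2.2. For every $\xi>0$ there are a constant $c_\xi$ and a deterministic polynomial-time algorithm that, given a metric $k'$-median instance, returns at most $k'+c_\xi$ centers of cost at most $1+2/e+\xi$ times the optimum of the standard LP relaxation.

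Given $Y$, run this algorithm with $k'=\min\{n,\lceil|Y|/s\rceil\}$. Opening each vertex to the extent $\min\{1,\text{multiplicity}/s\}$ is feasible for the LP and has cost $\mathrm{cost}(Y)$. The algorithm is thus a $(1+2/e)$-rounding with $\kappa=c_\xi+1$. Since $\gamma_0=1+2/e$ for $z=1$, Theorem 1.5 applies. □
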